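# Internal Positivity as a Convex Constraint: A Universal Approximate Positive Realization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that for stable, discrete-time, single-input single-output systems, the side-information that the system has a positive realization with $n$ states can be encoded approximately by a linearly parametrized positive model. Let $L=\Theta(\log(2n/\varepsilon))$. We construct a fixed non-negative pair $(A,\mathbf c)$ of order $O(n^4L^6\log\tau)$. Every $n$-state positive system with mean delay at most $\tau$ is matched, with relative $\ell^1$ error $\varepsilon$, by choosing only a non-negative input vector and feedthrough. Moreover, $O(n^3L^5\log\tau)$ non-negative parameters suffice. This number is optimal up to the factor $L^5$ when $n\ge8$, $\tau\ge n^4$ and $\varepsilon\le 2^{-12}n^{-3/2}$. No comparable model exists for externally positive systems, even of McMillan degree three. As a consequence, if a rational system has minimal positive order $n$, convex quadratic programming yields an $\varepsilon$-accurate positive realization of order $O(n^5L^6)$, in time polynomial in $n$, $L$ and the input length. We also derive a non-negative least squares identification scheme which returns an explicit positive realization and has a finite-sample guarantee.

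## I. Introduction

Concentrations, populations, queue lengths and stored energies cannot be negative, and a state-space model of such quantities is expected to respect this. A linear system is *externally positive* when its impulse response is non-negative, and *internally positive* when it has a realization with non-negative matrices [1]. The number of states of such a realization can be much larger than the McMillan degree [2].

Finding a small positive realization is a long-standing problem. Constructions are available under dominant pole conditions [3], [4], with orders that depend on the poles and residues. Realizations in Markov form can be found by linear programming [5]. On the other hand, deciding whether an exact realization of a given order exists is complete for the existential theory of the reals, even for stable scalar systems [6]. In applied probability, the same objects are called phase-type distributions, and they are commonly fitted by local methods [7], [8]. They admit sparse exact representations [9], although the conjectured unicyclic form of the same order does not always exist [10]. The Boolean analogue is better understood: a unary nondeterministic automaton is equivalent to a path followed by disjoint cycles, with quadratic overhead [11]. This normal form does not carry over directly to probabilistic automata [12].

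Concerning identification, external positivity is a convex constraint, and it is imposed on finite impulse responses (FIR) in [13], [14]. Khosravi and Smith [15] argue that internal positivity is more informative, and they derive a convex quadratic program whose solution is internally positive. Their scheme guarantees that a positive realization exists, but it neither returns one nor bounds its order. The order matters, since every non-negative FIR is internally positive. Without a restriction on the order, the two notions of positivity therefore have the same closure in $\ell^1$. With such a restriction, the model set is not convex. This raises the question of whether a convex scheme can capture internal positivity at all.

This paper gives an affirmative answer for stable scalar systems, at the price of a polynomial increase in order and an arbitrarily small error. We construct a fixed bank of compartmental filters whose non-negative combinations approximate all $n$-state positive systems with mean delay at most $\tau$. The size of the bank is polynomial in $n$, $\log\tau$ and $\log(1/\varepsilon)$, whereas the order of an FIR truncation grows linearly in $\tau$. Thus, the bank plays for positive systems the role that Laguerre models [16] play for stable systems. We show that its number of parameters is nearly optimal for small $\varepsilon$ and large $\tau$. We then apply it to realization and identification. To the best of our knowledge, this gives the first algorithm for approximate positive realization whose order is polynomial in the minimal positive order and $\log(1/\varepsilon)$, with running time polynomial in these and the input length.

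## II. Notations

A sequence $f$ is identified with the series $\sum_tf_tw^t$, where $w=z^{-1}$ and negative powers are allowed. We write $\|f\|=\sum_t|f_t|$ and $[f]_+=\sum_{t\ge1}f_tw^t$. The norm $\|\cdot\|$ is submultiplicative and dominates the $\mathcal H_\infty$ norm. Inequalities between matrices or series are entrywise and coefficientwise. A *pulse* is a polynomial $\beta\ge0$ with $\beta(1)=1$. For a row vector $\xi$, the sum of the moduli of its entries is $|\xi|$. The maximum absolute row sum of a matrix is $\|\cdot\|_\infty$, and $\mathbf 1$ is the all-ones vector. Logarithms are to base two. We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$.

## III. Internal Positivity with a Given Order

**Definition 1.** For $n\ge1$, let $\mathscr P_n$ be the set of $g\in\ell^1$ of the form
$$g_0=d,\qquad g_t=\mathbf cA^{t-1}\mathbf b\quad(t\ge1),\tag{1}$$
where $A\in\mathbb R^{n\times n}$ and $A,\mathbf b,\mathbf c,d\ge0$. The *mean delay* of $g\neq0$ is $\tau(g)=\sum_ttg_t/\|g\|$. The set $\mathscr P_{n,\tau}$ consists of the $g\in\mathscr P_n$ with $\tau(g)\le\tau$.

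We use the standard probabilistic form of (1). Let $\|g\|=1$, and delete the states that lie on no path from the input to the output. Then $\mathbf x=\sum_tA^t\mathbf b$ is finite and strictly positive. With $D=\mathrm{diag}(\mathbf x)$, the matrix $P=D^{-1}AD$ is substochastic, and $\alpha=\mathbf cD$ satisfies $\alpha\mathbf 1\le1$. Let $(X_t)$ be the Markov chain with transition matrix $P$. Its absorption time $\zeta\ge1$ is almost surely finite, and
$$g=g_0+\alpha G,\qquad G_i(w):=\mathbb E_i\,w^{\zeta}.\tag{2}$$
If $A$ has spectral radius $\rho<1$, then $\tau(g)\le\mathrm{tr}(I-P)^{-1}\le n/(1-\rho)$. Hence, knowledge of $\rho$ provides a bound on the mean delay.

**Problem.** Given $n$, $\tau$ and $\varepsilon$, find a non-negative pair $(A_*,\mathbf c_*)$ of small order such that each $g\in\mathscr P_{n,\tau}$ is within $\varepsilon\|g\|$ of a system $(A_*,\mathbf b,\mathbf c_*,d)$ with $\mathbf b,d\ge0$.

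For such a pair, the impulse response is linear in $(\mathbf b,d)$, and every feasible choice of these parameters is a positive realization.

## IV. A Universal Positive Realization

For $n\ge1$ and $\varepsilon\in(0,\frac12]$, define
$$L=C_0\lceil\log(2n/\varepsilon)\rceil,\qquad K=C_1^2n^2L^5,\qquad Q=16n,$$
where $C_0\ge12$ and $C_1$ are absolute integer constants fixed in Section V. Let $H_0$ be the power of two in $[2Q,4Q)$, and let $H_j=2^jH_0$. For each *scale* $j\ge0$ and *period* $q\in\{1,\dots,Q\}$, set
$$h_{j,q}=\Big\lceil\frac{H_j}q\Big\rceil,\qquad \varphi_{j,q}(w)=\frac{w^q}{h_{j,q}-(h_{j,q}-1)w^q}.$$
Note that $h_{j,q}\ge2$ and $H_j\le qh_{j,q}\le2H_j$.

The function $\varphi_{j,q}$ describes a ring of $q$ compartments. The content advances by one compartment per step, and the fraction $1/h_{j,q}$ leaves the ring at the end of each lap. We call the series connection of $K$ such rings the *chain* $(j,q)$. Injecting an impulse into the different compartments of this chain gives the responses
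$$w^{-r}\varphi_{j,q}^k,\qquad 0\le r<q,\quad 1\le k\le K.\tag{3}$$

**Definition 2.** For a finite set of scales $\mathcal J$, let $(A_{\mathcal J},\mathbf c_{\mathcal J})$ be the parallel connection of a delay line of length $KH_0$ and the chains $(j,q)$ with $j\in\mathcal J$ and $q\le Q$. The cone of impulse responses of the systems $(A_{\mathcal J},\mathbf b,\mathbf c_{\mathcal J},d)$ with $\mathbf b,d\ge0$ is denoted by $\mathscr K(\mathcal J)$.

The matrix $A_{\mathcal J}$ is rational, non-negative and stable, and its order is $\lesssim n^4L^5(|\mathcal J|+1)$. The next theorem is our main result.

**Theorem 1.** *Let $n\ge1$, $\varepsilon\in(0,\frac12]$, $\tau\ge2$ and $J=L+\lceil\log\tau\rceil$. For each $g\in\mathscr P_{n,\tau}$, there exists $\hat g$ with $\|g-\hat g\|\le\varepsilon\|g\|$ such that the following statements hold.*

*i) We have $\hat g\in\mathscr K(\{0,\dots,J\})$. The corresponding pair does not depend on $g$, and it has order $\lesssim n^4L^6\log\tau$.*

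*ii) The response $\hat g$ lies in a subcone which does not depend on $g$ and has $\lesssim n^3L^5\log\tau$ generators.*

*iii) We have $\hat g\in\mathscr K(\mathcal J)$ for a set $\mathcal J$ of at most $6nL$ scales, which depends on $g$. Hence, $\hat g$ uses $\lesssim n^5L^6$ states, regardless of $\tau$.*

## V. Towards the Proof of the Main Theorem

We decompose $g$ into delayed pulses, where the width of each pulse is a polynomial fraction of its delay. We then show that the chains reproduce these pulses. The decomposition relies on the following resolvent estimate, which is a perturbed form of the invariant polygon argument of Dmitriev and Dynkin [17].

**Theorem 2.** *Let $P$ be substochastic with at most $n$ states. If $p$ and $q\ge1$ are integers and $\delta=|\theta-2\pi p/q|$ belongs to $(0,\frac1{qn}]$, then*
$$\|(I-\mathrm e^{\mathrm i\theta}P)^{-1}\|_\infty\le125n/\delta.$$

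*Proof.* See Appendix A. ∎

**Definition 3.** With $G$ as in (2), a *cut of length* $T$ is a matrix $U\ge0$ and a column vector $v\ge0$ of polynomials of degree at most $T$ such that $G=v+UG$.

For any cut, we have $U(1)\mathbf 1+v(1)=\mathbf 1$. Two cuts compose to the cut $(UU',\,v+Uv')$, and their lengths add. By the strong Markov property, each randomized stopping time $S\le T$ gives the cut
$$U_{ik}=\mathbb E_i[w^S;\,S<\zeta,\ X_S=k],\qquad v_i=\mathbb E_i[w^\zeta;\,\zeta\le S].$$
The next theorem says that any prescribed family of pulses can be split off from a suitable cut. It is a space-time version of the splitting technique for Markov chains [18], [19], with bounds that are uniform over all chains with $n$ states.

**Theorem 3.** *There is an absolute integer constant $C_2$ with the following property. Let $P$ in (2) have at most $n$ states, and let $L\ge12\log(2n)$ and $W\ge n^2L^2$ be integers. For each $q\le Q$, let $\beta_q$ be a pulse of degree at most $W$ whose exponents are multiples of $q$. Then there is a cut $(U,v)$ of length $19C_2nLW$ such that*
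$$U=R+\sum_{q\le Q}\beta_qU_q,\qquad R(1)\mathbf 1\le\tfrac34\mathbf 1,$$
*where $R$ and $U_q$ are non-negative polynomial matrices. If all diagonal entries of $P$ are at least $\frac12$, one can take $U_q=0$ for $q>1$.*

*Proof.* Let $T=C_2nW$ and $a=1-1/T$, so that $1-a^T\ge\frac12$. The implied constants below do not depend on $C_2$, which is taken large.

*Step 1: Reaching a frequent state.* Call a state $x$ *frequent* if $\sum_ta^t(P^t)_{xx}\ge T/(4n)$. Let $S_0$ be the first time at which the chain is absorbed or is in a frequent state. From any initial state, the expected discounted number of visits to $x$ is at most $\sum_ta^t(P^t)_{xx}$. Hence,
$$T\,\mathbb E(1-a^{S_0})=\mathbb E\sum_{t<S_0}a^t\le T/4,$$
and therefore $\mathbb P(S_0>T)\le\frac12$.

We first apply the cut given by $\min(S_0,T)$, and we continue only if the chain is then in a frequent state. Accordingly, it suffices to construct, for each frequent $x$, a stopping time bounded by $18LT$ whose row of $U$ has the form $\beta_qm+R_x$, with $m,R_x\ge0$ and $|R_x(1)|\le\frac12$.

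*Step 2: Choosing the period.* Fix a frequent state $x$. Let $f^\circ_t$ be the probability that the first return to $x$ occurs at time $t$. Put $f_t=a^tf^\circ_t$ and $F=\sum_tf_tw^t$. The renewal identity $\sum_ta^t(P^t)_{xx}=1/(1-F(1))$ gives $1-F(1)\le4n/T$. Since $ta^t\le T(1-a^t)$, we also have $\sum_ttf_t\le T(1-F(1))\le4n$. Consequently, $\sum_{t\le Q}f_t\ge\frac12$.

Define
$$\mu(r)=\sum_{t\le Q,\ r\nmid t}f_t,\qquad \eta=\frac1{4\log Q}.$$
Let $q$ be the largest integer in $[1,Q]$ with $\mu(q)\le\eta\log q$. It exists because $\mu(1)=0$. We claim that
$$\mu(r)\ge\eta\quad\text{whenever } r\nmid q.\tag{4}$$
Indeed, $q'=\mathrm{lcm}(q,r)$ satisfies $q'\ge2q$ and $\mu(q')\le\mu(q)+\mu(r)$. If $q'\le Q$, then $\mu(q')>\eta\log q'\ge\mu(q)+\eta$. If $q'>Q$, then $\mu(q')\ge\frac12\ge\mu(q)+\frac14$. This proves (4). Note that $P_{xx}\ge\frac12$ implies $f_1>\frac14$, which forces $q=1$.

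*Step 3: The stopping time.* Let $\Lambda=T/(64nL)$. Let $\nu$ and $S_2$ each be a sum of $L$ geometric variables on $\{0,1,\dots\}$, with means $\Lambda$ and $T-1$ respectively. All these variables are independent of each other and of the chain. Let $S_1$ be the time of the $\nu$-th return to $x$, with $S_1=0$ if $\nu=0$, and $S_1=\infty$ if that return does not occur. Set $S=S_1+S_2$, and define row vectors $\xi_t$ by
$$\xi_{t,k}=\mathbb E_x[a^{S_1};\,S=t<\zeta,\ X_t=k].$$
The series $\xi=\sum_t\xi_tw^t$ is row $x$ of $\chi^L\Gamma^L$, where
$$\chi=\frac1{1+\Lambda(1-F)},\qquad\Gamma=(1-a)(I-awP)^{-1}.$$
We have $\mathbb E(1-a^{S_1})=1-\chi(1)^L\le\frac1{16}$. Hence $\mathbb P(S_1>T)\le\frac18$. Markov's inequality gives $\mathbb P(S_2>16LT)\le\frac1{16}$. For $\bar S=\min(S,18LT)$, it follows that
$$\mathbb P_x(\bar S<\zeta)\le\sum_{t\le17LT}|\xi_t|+\tfrac14.\tag{5}$$

*Step 4: Smoothness along the period.* We show that
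$$\sum_{0\le t\le18LT}|\xi_t-\xi_{t-q}|\lesssim qn/T.\tag{6}$$
At $w=\mathrm e^{\mathrm i\theta}$, we have $|\chi|\le1$, $\|\Gamma\|_\infty\le1$ and $|\xi|\le(|\chi|\,\|\Gamma\|_\infty)^L$. Let $\delta$ be the distance from $\theta$ to $\frac{2\pi}q\mathbb Z$. Set $\delta_*=1/(112n^2)$ and $\theta_0=250n/T$. Theorem 2, applied to $aP$, gives
$$|\xi(\mathrm e^{\mathrm i\theta})|\le\big(\theta_0/(2\delta)\big)^L\qquad\text{if }0<\delta\le\delta_*.\tag{7}$$

Now suppose that $\delta>\delta_*$. By Dirichlet's approximation theorem, there is a reduced fraction $p/r$ with $r\le7n$ and $\delta':=|\theta-2\pi p/r|\le1/(nr)$. We distinguish two cases.

- If $\delta'>\delta_*$, Theorem 2 gives $\|\Gamma\|_\infty\lesssim n^3/T$.
- If $\delta'\le\delta_*$, then $r\nmid q$. For $t\le Q$ with $r\nmid t$, the distance from $t\theta$ to $2\pi\mathbb Z$ is at least $2\pi/r-Q\delta_*\ge(2\pi-1)/(7n)$. By (4), we obtain $\mathrm{Re}(1-F)\ge\sum_tf_t(1-\cos t\theta)\gtrsim1/(n^2L)$. Hence $|\chi|\lesssim n^3L^2/T$.

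In both cases, $|\chi|\,\|\Gamma\|_\infty\lesssim n^3L^2/T\le1/C_2$. Thus, this product is also at most $\frac12$ for large $C_2$, and
$$|\xi(\mathrm e^{\mathrm i\theta})|\lesssim2^{-L}n^6L^4/T^2\qquad\text{if }\delta>\delta_*.\tag{8}$$

Fix a smooth even function $\gamma:\mathbb R\to[0,1]$ which equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\check\gamma$ be its inverse Fourier transform. Put $\lambda=q\theta_0\le1$ and $\kappa=\sum_{s\in\mathbb Z}\lambda\check\gamma(\lambda s)w^{qs}$. Then
$$\kappa(\mathrm e^{\mathrm i\theta})=\gamma(\delta/\theta_0),\qquad\|(1-w^q)\kappa\|\le\lambda\int|\check\gamma'|\lesssim qn/T.$$
Write
$$(1-w^q)\xi=(1-w^q)\kappa\,\xi+(1-w^q)(1-\kappa)\xi.$$
Since $\sum_t|\xi_t|\le1$, the first term contributes $\lesssim qn/T$ to (6). The second term vanishes on the unit circle where $\delta\le\theta_0$. By Fourier inversion, (7) and (8), each of its coefficients has norm
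$$\lesssim q\int_{\theta_0}^\infty q\delta\Big(\frac{\theta_0}{2\delta}\Big)^L\mathrm d\delta+\frac{2^{-L}n^6L^4}{T^2}\lesssim\frac{2^{-L}n^6L^4}{T^2}.$$
Summing over $0\le t\le18LT$ gives $\lesssim2^{-L}n^6L^5/T\lesssim1/T$. This proves (6).

*Step 5: Splitting off the pulse.* For $0\le t\le17LT$, let $m_t$ be the entrywise minimum of $\xi_{t+iq}$ over the integers $0\le i\le W/q$. Put $m=\sum_{t\le17LT}m_tw^t$. By (6),
$$\sum_{t\le17LT}|\xi_t-m_t|\lesssim\frac Wq\cdot\frac{qn}T=\frac1{C_2},$$
so this sum is at most $\frac14$ for large $C_2$.

The polynomial $\beta_qm$ has degree at most $18LT$. Its coefficient at $t$ is an average of vectors $m_{t-iq}$, each of which is at most $\xi_t$. Therefore, the row of $U$ corresponding to $\bar S$ equals $\beta_qm+R_x$ with $R_x\ge0$. By (5), $|R_x(1)|\le\frac14+\frac14$. This concludes the proof. ∎

Next, we choose the pulses. The cone generated by (3) is not invariant under delays. However, it is invariant under the *advances* $f\mapsto[w^{-D}f]_+$, since an advance replaces $\mathbf b$ by $A^D\mathbf b$. Accordingly, we obtain a delayed pulse by advancing the slowest response $\varphi_{j,q}^K$ of the chain.

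**Theorem 4.** *There is an absolute integer constant $C_3$ such that the following holds for all sufficiently large $C_1$. For each $j\ge0$ and $q\le Q$, there exist*

- *a pulse $\beta_{j,q}$ of degree at most $W_j:=C_3H_j\sqrt{KL}$, whose exponents are multiples of $q$, and*
- *a set $\mathscr A_{j,q}$ of $\lesssim q\sqrt{KL}$ elements of the cone generated by (3),*

*such that $w^D\beta_{j,q}$ is within $2^{2-L}$ of the convex hull of $\mathscr A_{j,q}$ for every integer $D\ge1$ with $D+\deg\beta_{j,q}\le KH_j/2$.*

*Proof.* See Appendix B. ∎

Define $T_j=19C_2nL^2W_j=2^jT_0$. We now fix $C_1\ge304C_2C_3$, large enough for Theorem 4. Since $\sqrt{KL}=C_1nL^3$, we have
$$W_j\ge n^2L^2,\qquad8T_j\le KH_j/2.\tag{9}$$
The weight of $g$ at scale $j$ is measured by
$$\Delta_j=\sum_tg_t\,\frac t{T_j}\Big(1+\frac1{T_j}\Big)^{-t-1}.$$
For $g\ge0$, one can see that
$$\sum_{T_j\le t\le8T_j}g_t\le\mathrm e^9\Delta_j,\qquad\Delta_j\le\frac{\tau(g)\|g\|}{T_j}.\tag{10}$$

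**Theorem 5.** *Let $g\ge0$ be summable with McMillan degree at most $n$. There is a set $\mathcal J_0$ of at most $6nL$ scales such that $\sum_{j\notin\mathcal J_0}\Delta_j\lesssim n^22^{-L}\|g\|$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* Let $\|g\|=1$, and use (2). For each $j$, apply Theorem 3 with $W=W_j$ and the pulses $\beta_{j,q}$. Let $(U^{(j)},v^{(j)})$ consist of $T_j$ deterministic steps followed by $L$ copies of the resulting cut. This cut has length $2T_j$, and expanding the product gives
$$U^{(j)}=w^{T_j}\Big(R^{(j)}+\sum_q\beta_{j,q}U^{(j)}_q\Big),\qquad R^{(j)}(1)\mathbf 1\le(\tfrac34)^L\mathbf 1,$$
where all terms are non-negative. Iterating $G=v^{(j)}+U^{(j)}G$ yields the coefficientwise identity
$$g=g_0+\alpha v^{(0)}+\sum_{j\ge0}g^{(j)},\qquad g^{(j)}=\alpha U^{(0)}\cdots U^{(j)}v^{(j+1)}.\tag{11}$$

The polynomial $g_0+\alpha v^{(0)}\ge0$ has degree at most $2T_0\le KH_0$, so the delay line realizes it. Each $g^{(j)}$ satisfies $0\le g^{(j)}\le g$ and is supported in $[T_j,8T_j]$. Moreover,
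$$g^{(j)}=r_j+\sum_qp_{j,q}\beta_{j,q},\qquad\|r_j\|\le(\tfrac34)^L,$$
where $r_j,p_{j,q}\ge0$ and $\sum_{j,q}\|p_{j,q}\|\le1$. Every monomial $w^D$ of $p_{j,q}$ satisfies $D\ge1$ and $D+\deg\beta_{j,q}\le8T_j$. By (9), Theorem 4 applies to it.

Let $\mathcal J$ be any finite set of scales. In (11), discard $g^{(j)}$ for $j\notin\mathcal J$. For $j\in\mathcal J$, discard $r_j$, and replace each $w^D\beta_{j,q}$ by its approximation from Theorem 4. The result $\hat g$ is a non-negative combination of $1,w,\dots,w^{KH_0}$ and the elements of $\mathscr A_{j,q}$ with $j\in\mathcal J$. By (10),
$$\|g-\hat g\|\le\mathrm e^9\sum_{j\notin\mathcal J}\Delta_j+|\mathcal J|(\tfrac34)^L+2^{2-L}.\tag{12}$$

Take $\mathcal J=\mathcal J_0\cap\{0,\dots,J\}$. Since (10) gives $\sum_{j>J}\Delta_j\le2^{-L}$, Theorem 5 implies that
$$\|g-\hat g\|\lesssim n^2L(\tfrac34)^L,\tag{13}$$
with an implied constant independent of $C_0$. For large $C_0$, the error is at most $\varepsilon$. This proves i) and iii). Finally, the delay line and the sets $\mathscr A_{j,q}$ with $j\le J$ contribute
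$$\lesssim KH_0+(J+1)Q^2\sqrt{KL}\lesssim n^3L^5+n^3L^3(J+1)\tag{14}$$
generators, which proves ii). ∎

## VI. Realization and Identification Algorithms

### A. Positive Realization with Polynomial Overhead

To avoid summing over a long horizon, we use the norm $\|f\|_H=(\sum_{t\ge1}tf_t^2)^{1/2}$. This is the Hilbert–Schmidt norm of the Hankel matrix $[f_{i+k-1}]_{i,k\ge1}$. If $f$ is stable and strictly proper with McMillan degree at most $m$, then
$$\|f\|_H\le\sqrt m\,\|f\|,\qquad\|f\|\le2\sqrt m\,\|f\|_H.\tag{15}$$
These inequalities are standard (cf. [20]). The first holds because the Hankel matrix has rank at most $m$ and operator norm at most $\|f\|$. The second holds because the absolute sums of its diagonal and first superdiagonal are each bounded by its nuclear norm.

**Algorithm 1** (Approximate Positive Realization)

1. **Input:** a realization with rational entries of a non-zero summable $g\ge0$, and a rational $\varepsilon\in(0,\frac12]$.
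2. Reduce the realization to a minimal one. Let $n$ be the larger of its order and one, and let $\tau=\max\{2,\tau(g)\}$.
3. Compute $L,K,J$ and $\Delta_0,\dots,\Delta_J$. Let $\mathcal J$ index the $\min\{6nL,J+1\}$ largest of these weights.
4. Solve the convex quadratic program $\min_{\mathbf b\ge0}\|g-\hat g\|_H^2$, where $\hat g$ is the response of $(A_{\mathcal J},\mathbf b,\mathbf c_{\mathcal J},g_0)$.
5. Let $m$ be $n$ plus the order of $A_{\mathcal J}$. If $4m\|g-\hat g\|_H^2\le\varepsilon^2\|g\|^2$, **output** this realization. Otherwise, increase $n$ by one and go to step 3.

**Theorem 6.** *Let $g$ be internally positive with minimal positive order $n_*\ge1$, which is not given to the algorithm. Algorithm 1 returns a positive realization of order $\lesssim n_*^5\log^6(2n_*/\varepsilon)$ whose response satisfies $\|g-\hat g\|\le\varepsilon\|g\|$. Its running time is polynomial in $n_*$, $\log(1/\varepsilon)$ and the bit length of the input.*

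*Proof.* By (15), the test in step 5 certifies the error bound. The initial value of $n$ is at most $n_*$. Suppose that $n=n_*$ is reached. The choice in step 3 minimizes $\sum_{j\notin\mathcal J}\Delta_j$ among the subsets of $\{0,\dots,J\}$ with at most $6nL$ elements. Hence, by (12), some element of $\mathscr K(\mathcal J)$ with feedthrough $g_0$ satisfies (13), relative to $\|g\|$. By (15), the minimizer in step 4 then satisfies
$$2\sqrt m\,\|g-\hat g\|_H\lesssim mn^2L(\tfrac34)^L\|g\|\lesssim n^7L^7(\tfrac34)^L\|g\|.$$
We fix $C_0$ large enough that this bound implies the test. Thus, the algorithm stops with $n\le n_*$.

The numbers $\|g\|$, $\tau(g)$ and $\Delta_j$ are obtained from the transfer function and its derivative at rational points. In particular, $J$ and the bit lengths of the entries of $A_{\mathcal J}$ are polynomially bounded. The coefficients of the program are computed exactly from
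$$\sum_{t\ge1}t(\mathbf cA^{t-1}\mathbf b)(\mathbf c'A'^{\,t-1}\mathbf b')=(\mathbf c\otimes\mathbf c')(I-A\otimes A')^{-2}(\mathbf b\otimes\mathbf b').$$
Finally, convex quadratic programs with rational data can be solved exactly in polynomial time [21]. ∎

**Remark 1.** A failed test in step 5 certifies that $g\notin\mathscr P_n$. Theorem 6 is consistent with the hardness result of [6], since it relaxes both the order and the exactness of the realization.

### B. Identification with Internal Positivity Side-Information

Let a causal system with impulse response $g$ be initially at rest. Suppose that a known deterministic input with $|u_t|\le1$ is applied, and that we measure
$$y_t=(g*u)_t+e_t,\qquad t=0,\dots,N-1,$$
where $N\ge2$. The noise variables $e_t$ are uncorrelated, with mean zero and variance at most $\sigma^2$. Write $\|y\|_N^2=\frac1N\sum_{t<N}y_t^2$.

Set $\varepsilon=1/N$. Let $\mathscr K_N$ be the cone generated by $1,w,\dots,w^{KH_0}$ and the sets $\mathscr A_{j,q}$ with $j\le\log N$ and $q\le Q$. We estimate $g$ by the non-negative least squares problem
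$$\hat g\in\operatorname*{argmin}_{f\in\mathscr K_N}\|y-f*u\|_N^2.\tag{16}$$

**Theorem 7.** *Problem (16) has $\lesssim n^3\log^5(nN)$ variables, and its solution comes with an explicit positive realization of order $\lesssim n^4\log^6(nN)$. For every causal $g$,*
$$\mathbb E\|(\hat g-g)*u\|_N^2\le\inf_{f\in\mathscr P_n}\Big(\|(f-g)*u\|_N+\frac{\|f\|}N\Big)^2+C\,\frac{\sigma^2n^3\log^5(nN)}N,$$
*where $C$ is an absolute constant.*

*Proof.* The counts follow from (14) and Definition 2. Let $f\in\mathscr P_n$, and apply the decomposition (11) to $f/\|f\|$. The terms with $j>\log N$ vanish for $t<N$. Hence, the argument for (13) gives $\tilde f\in\mathscr K_N$ with $\sum_{t<N}|f_t-\tilde f_t|\le\|f\|/N$.

The vector $\hat g*u$ is the projection of $y$ onto a closed convex cone in $\mathbb R^N$. Let $\Pi$ be the orthogonal projection onto the span of this cone, and put $r=(\hat g-\tilde f)*u$. The optimality condition of the projection gives
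$$\|(\hat g-g)*u\|_N^2-\|(\tilde f-g)*u\|_N^2\le2\langle e,r\rangle_N-\|r\|_N^2\le\|\Pi e\|_N^2.$$
Since $\mathbb E\|\Pi e\|_N^2\le\sigma^2\,\mathrm{rank}(\Pi)/N$, the claim follows. ∎

Note that (16) requires no estimate of the dominant pole, and no assumption on the multiplicity or the periodicity of the dominant modes.

## VII. Optimality and Extensions

### A. Internal versus External Positivity

We say that a linear subspace $V\subset\ell^1$ *$\varepsilon$-approximates* a set if each $g$ in the set is within $\varepsilon\|g\|$ of $V$. Let $\mathscr E_\tau$ be the set of non-negative summable responses with McMillan degree at most three and mean delay at most $\tau$.

**Theorem 8.** *Let $0<\varepsilon\le2^{-12}$.*

*i) If $n\ge8$, $\tau\ge6n^3$ and $V$ $\varepsilon$-approximates $\mathscr P_{n,\tau}$, then*
$$\dim V\gtrsim\min\{n^3,\varepsilon^{-2}\}\log(\tau/n^3).$$

*ii) If $\tau\ge12$ and $V$ $\varepsilon$-approximates $\mathscr E_\tau$, then $\dim V\gtrsim\min\{\tau,\varepsilon^{-2}\}$.*

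*Proof.* See Appendix D. ∎

If, in addition, $\tau\ge n^4$ and $\varepsilon\le n^{-3/2}$, part i) gives $\dim V\gtrsim n^3\log\tau$. In this range, the count in Theorem 1 ii) is optimal up to the factor $L^5$, even among linear models with no sign constraint. Part ii) shows that, for external positivity, no linear model has size polynomial in $\log\tau$ and $\log(1/\varepsilon)$. This gives a quantitative form to the view in [15] that internal positivity is the stronger side-information. The systems used for part ii) are variants of the example $\rho^t(1+\cos\omega t)$ discussed in [2], [15].

### B. Continuous-Time Systems

Let $E_{k,\lambda}(t)=\lambda^kt^{k-1}\mathrm e^{-\lambda t}/(k-1)!$ denote the Erlang density.

**Corollary 9.** *Let $g(t)=\mathbf c\,\mathrm e^{At}\mathbf b$ be integrable on $[0,\infty)$, where $A$ is an $n\times n$ Metzler matrix and $\mathbf b,\mathbf c\ge0$. For $\varepsilon\in(0,\frac12]$, there is a non-negative combination $\hat g$ of Erlang densities with $\|g-\hat g\|_{L^1}\le\varepsilon\|g\|_{L^1}$. It uses at most $6nL+1$ rates, all powers of two, and it has an acyclic positive realization of order $\lesssim n^3L^6$.*

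*Proof.* Let $\lambda\ge2\max_i|A_{ii}|$ be a power of two. By uniformization,
$$g=\sum_{k\ge1}\bar g_kE_{k,\lambda},\qquad \bar g_k=\mathbf c(I+A/\lambda)^{k-1}\mathbf b/\lambda.$$
With $\bar g_0=0$, we have $\bar g\in\mathscr P_n$ and $\|\bar g\|=\|g\|_{L^1}$. The diagonal entries of $I+A/\lambda$ are at least $\frac12$, and they are preserved in passing to $P$. By Theorem 3, the approximation of $\bar g$ in Theorem 1 iii) uses only the delay line and chains with $q=1$.

The linear map $w^k\mapsto E_{k,\lambda}$ is a contraction from $\ell^1$ to $L^1$, and it sends $\varphi_{j,1}^k$ to $E_{k,\lambda/H_j}$. The image of the approximation has a realization with at most $KH_0+6nLK\lesssim n^3L^6$ states. ∎

This bound does not depend on the ratio between the fastest and the slowest rates of the system.

## VIII. Conclusion

We have shown that, for stable scalar systems, internal positivity with a given order can be replaced by sign constraints on the input vector and feedthrough of a fixed compartmental model. The cost is polynomial in the order and in the logarithms of the mean delay and the inverse accuracy. As a result, approximate positive realization and identification reduce to convex quadratic programs which return explicit positive state-space models. The number of parameters is nearly optimal for small errors and long delays, and external positivity admits no comparable model. The results are complexity statements: the constants are large, and we do not claim that the bounds on the number of states are optimal.

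## Appendix

### A. Proof of Theorem 2

First, let $0<\theta\le1/n$. Take $f$ with $\|f\|_\infty=1$, and put $\eta=\|f-\mathrm e^{\mathrm i\theta}Pf\|_\infty$. Let $\mathcal C\subset\mathbb C$ be the convex hull of $0$ and the entries of $f$, with support function $h(\phi)=\max_{z\in\mathcal C}\mathrm{Re}(\mathrm e^{-\mathrm i\phi}z)$. The entries of $Pf$ lie in $\mathcal C$, so $h(\phi+\theta)\le h(\phi)+\eta$. Since $h(\cdot+\theta)-h$ has mean zero,
$$\int_0^{2\pi}|h(\phi+\theta)-h(\phi)|\,\mathrm d\phi\le4\pi\eta.\tag{17}$$

For each of the at most $n$ non-zero vertices $z$ of $\mathcal C$, let $I_z$ be the arc on which $h(\phi)=|z|\cos(\phi-\arg z)$. It lies within $\pi/2$ of $\arg z$. These arcs have disjoint interiors, and $h=0$ outside their union. Since $\mathcal C$ contains $0$ and a point of modulus one, we have $\sum_z|z|\,|I_z|\ge\int h\ge2$. Put $\ell_z=\max\{|I_z|-\theta,0\}$. Then $\sum_z|z|\ell_z\ge1$, and the Cauchy–Schwarz inequality gives $\sum_z|z|\ell_z^2\ge1/n$.

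When $\phi$ and $\phi+\theta$ both belong to $I_z$, we have
$$|h(\phi+\theta)-h(\phi)|=2|z|\sin\tfrac\theta2\,\big|\sin(\phi+\tfrac\theta2-\arg z)\big|.$$
We use $|\sin x|\ge2|x|/\pi$ on $[-\frac\pi2,\frac\pi2]$ and integrate over this range of $\phi$, which has length $\ell_z$. The integral is at least $|z|\theta\ell_z^2/\pi^2$. Comparing with (17), we obtain $\eta\ge\theta/(4\pi^3n)\ge\theta/(125n)$. Negative $\theta$ follows by conjugation.

In the general case, $q\theta\equiv\pm q\delta$ modulo $2\pi$, with $q\delta\le1/n$. We apply the above bound to $P^q$ in the identity
$$(I-\mathrm e^{\mathrm i\theta}P)^{-1}=\sum_{k<q}(\mathrm e^{\mathrm i\theta}P)^k\,(I-\mathrm e^{\mathrm iq\theta}P^q)^{-1}.$$
This gives the bound $q\cdot125n/(q\delta)$. ∎

### B. Proof of Theorem 4

Write $y=w^q$, $h=h_{j,q}$, $\varphi=y/(h-(h-1)y)$ and $\psi=\varphi^K$.

*Concentration.* As a series in $y$, $\psi$ is the law of a sum of $K$ independent geometric variables with mean $h$. Bernstein's inequality bounds the probability of a deviation larger than $x$ from $Kh$ by $2\exp(-c\min\{x^2/(Kh^2),x/h\})$, for an absolute $c>0$. Hence, there is an integer $\omega\lesssim h\sqrt{KL}$ such that $\psi$ has mass at most $2^{-L}$ outside $[Kh-\omega,Kh+\omega]$. For large $C_1$, we have $\omega\le Kh/2$. Restrict $\psi$ to this window, normalize it, and multiply by $y^{\omega-Kh}$. The result is a pulse $\psi^\circ$ of degree at most $2\omega$ in $y$, with
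$$\|\psi^\circ-y^{\omega-Kh}\psi\|\le2^{1-L}.\tag{18}$$

*Smoothness.* For $y=\mathrm e^{\mathrm i\theta}$ with $|\theta|\le\pi$, we have $|\varphi|^2\le(1+h^2\theta^2/5)^{-1}$. By Fourier inversion, the coefficients of $\varphi^k$ are $\lesssim1/(h\sqrt k)$ for $k\ge2$. They form a negative binomial law, which is unimodal, so $\|(1-y)\varphi^k\|\lesssim1/(h\sqrt k)$. Taking $k=K/L$ and multiplying $L$ such factors gives
$$\|(1-y)^L\psi\|\le\Big(\frac{C_4}h\sqrt{L/K}\Big)^L\le(2\mathrm es)^{-L},\qquad s:=\Big\lfloor\frac{h\sqrt{K/L}}{2\mathrm eC_4}\Big\rfloor,\tag{19}$$
where $C_4$ is absolute. For large $C_1$, we have $s\ge1$.

*Construction.* Let $B=\big((1+y+\dots+y^{s-1})/s\big)^L$ and $\beta_{j,q}=B\psi^\circ$. The degree of this pulse in $w$ is at most $q(Ls+2\omega)\lesssim H_j\sqrt{KL}$, which determines $C_3$. Define
$$\mathscr A_{j,q}=\big\{[w^{r-qsi}\psi]_+\ :\ 0\le r<q,\ \ 0\le i\le Kh/s,\ \ r\le qsi\big\},$$
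where $r$ and $i$ are integers. These are advances of $\psi$, so they belong to the cone generated by (3). Their number is $\lesssim q\sqrt{KL}$.

*Approximation.* Write $D=qd+r$ with $0\le r<q$, and put $E(y)=y^{d+\omega-Kh}B(y)$. By (18), $w^D\beta_{j,q}$ is within $2^{1-L}$ of $w^rE\psi$. The exponents of $E$ in $y$ are at least $-Kh$. The exponents of $w^rE$ in $w$ are at most $D+\deg\beta_{j,q}-qKh/2\le0$.

We now use the polynomial reproduction property of B-splines [22]. Let $\tilde E(y)=\sum_{\vartheta^s=1}E(\vartheta y)$. This is $s$ times the part of $E$ whose exponents are divisible by $s$, so $\tilde E\ge0$. Each term with $\vartheta\ne1$ vanishes to order $L$ at $y=1$. Hence, $\tilde E(1)=1$ and $\tilde E-E=(1-y)^LZ$ for a Laurent polynomial $Z$. The exponents of $\tilde E-E$ and $Z$ lie in a common interval of length $L(s-1)$. Expanding $(1-y)^{-L}$, we obtain
$$\|Z\|\le2\sum_{i=0}^{L(s-1)}\binom{i+L-1}{L-1}=2\binom{Ls}L\le2(\mathrm es)^L.$$
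By (19), $\|(\tilde E-E)\psi\|\le2^{1-L}$. Thus, $w^D\beta_{j,q}$ is within $2^{2-L}$ of $w^r\tilde E\psi$. Since $D\ge1$, applying $[\,\cdot\,]_+$ does not increase this error. Finally, $[w^r\tilde E\psi]_+$ lies in the convex hull of $\mathscr A_{j,q}$. ∎

### C. Proof of Theorem 5

Let $\|g\|=1$ and $\Phi(s)=\sum_tg_t(1+s)^{-t}$. This is a rational function of degree at most $n$, with $\Phi(0)=1$ and $0<\Phi\le1$ on $(0,\infty)$. At $s=1/T_j$, we have $\Delta_j=|s\Phi'(s)|$. We may assume that $\Phi$ is not constant.

Let $\mathcal Z$ be the set of moduli of the at most $2n$ finite zeros and poles of $\Phi$. Put $d_j=\min_{x\in\mathcal Z}|\log(xT_j)|$ and $\mathcal J_0=\{j:d_j\le L\}$. Then $|\mathcal J_0|\le2n(2L+1)\le6nL$.

Let $j\notin\mathcal J_0$, $s=1/T_j$ and $\varrho=2^{d_j}/(4n)\ge2$. The function $\Phi$ is analytic on the annulus $s/\varrho\le|z|\le s\varrho$. Along either boundary circle, the modulus of each linear factor of $\Phi$ varies by a ratio of at most $(4n+1)/(4n-1)$. Hence $|\Phi(z)|\lesssim\Phi(|z|)\le1$ on these circles. By Cauchy's estimates, the Laurent coefficients $a_k$ of $\Phi$ in the annulus satisfy $|a_k|s^k\lesssim\varrho^{-|k|}$. Therefore,
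$$\Delta_j\lesssim\sum_{k\ne0}|k|\varrho^{-|k|}\lesssim n2^{-d_j}.$$
Since $\sum_{j\notin\mathcal J_0}2^{-d_j}\lesssim n2^{-L}$, the claim follows. ∎

### D. Proof of Theorem 8

*Part i).* Consider the numbers $T=2^kn^3\le\tau/3$ with $k\ge0$. There are $\gtrsim\log(\tau/n^3)$ of them. For each $T$, let $\Omega_T$ consist of the frequencies $\omega=2\pi p/q+i/T$, where $p,q,i$ are integers with
$$n/2<q\le n,\qquad 0<p<q,\qquad\gcd(p,q)=1,\qquad0\le i<n/8.$$
The number $m$ of these frequencies does not depend on $T$, and $m\gtrsim n^3$. They are $1/T$-separated modulo $2\pi$, since distinct fractions differ by at least $1/n^2$.

Let $\lambda$ be the point with argument $\omega$ on the chord from $\mathrm e^{2\pi\mathrm ip/q}$ to $\mathrm e^{2\pi\mathrm i(p+1)/q}$. It is an eigenvalue of a convex combination $P$ of two cyclic shifts on $q$ states, with eigenvector $(\mathrm e^{2\pi\mathrm ix/q})_{x=0}^{q-1}$. Moreover,
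$$|\lambda|=\frac{\cos(\pi/q)}{\cos(\pi/q-i/T)}\ge\frac1{1+(i/T)\tan(\pi/q)}\ge1-\frac1T.$$
Put $\rho=(1-2/T)/|\lambda|\le1-1/T$. For complex $\nu$ with $|\nu|=\frac12$, define $g^\nu_0=0$ and
$$g^\nu_t=T^{-1}\rho^{t-1}\big(1+\mathrm{Re}(\nu\lambda^{t-1})\big),\qquad t\ge1.\tag{20}$$
This response has a positive realization with $A=\rho P$ and $\mathbf b_x=1+\mathrm{Re}(\nu\mathrm e^{2\pi\mathrm ix/q})$, where $\mathbf c$ reads state $0$ with gain $1/T$. Also, $\|g^\nu\|\le\frac32$ and $\tau(g^\nu)\le3T\le\tau$.

For $a=(T,\omega)$, let $f^a_t=T^{-1}\big((1-2/T)\mathrm e^{\mathrm i\omega}\big)^{t-1}$ for $t\ge1$. Then
$$f^a=g^{1/2}-g^{-1/2}+\mathrm i\,(g^{-\mathrm i/2}-g^{\mathrm i/2}).$$
Hence, the complexification of $V$ contains an element $\tilde f^a$ with $\|f^a-\tilde f^a\|\le6\varepsilon$.

Define $\ell_a(f)=\sum_{T\le t<2T}f_t\mathrm e^{-\mathrm i\omega(t-1)}$ and $M=[\ell_a(\tilde f^{b})]_{a,b}$. We have $\mathrm{rank}\,M\le\dim V$ and
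$$\mathrm{Re}\,M_{aa}\ge(1-2/T)^{2T}-6\varepsilon\ge2^{-9}.$$
The large sieve inequality [23] states that, for any set $\Omega$ which is $\delta$-separated modulo $2\pi$,
$$\sum_{\omega\in\Omega}\Big|\sum_{T\le t<2T}f_t\mathrm e^{-\mathrm i\omega t}\Big|^2\le(T+2\pi/\delta)\sum_{T\le t<2T}|f_t|^2.$$
Since the windows $[T,2T)$ are disjoint, it gives $\sum_a|\ell_a(f^b)|^2\le8\sum_tt|f^b_t|^2\le2$. For the same reason, $\sum_a|\ell_a(\tilde f^b-f^b)|^2\le36m\varepsilon^2$. Thus, each column of $M$ has squared norm $\lesssim1+m\varepsilon^2$. With $\|\cdot\|_F$ denoting the Frobenius norm, we conclude that
$$\dim V\ge\frac{|\mathrm{tr}\,M|^2}{\|M\|_F^2}\gtrsim\frac{m\log(\tau/n^3)}{1+m\varepsilon^2}.$$

*Part ii).* Use the single value $T=\lfloor\tau/3\rfloor\ge4$, the $m=T$ frequencies $\omega=2\pi i/T$, and $\lambda=\mathrm e^{\mathrm i\omega}$. The responses (20) then belong to $\mathscr E_\tau$, and the same argument gives $\dim V\gtrsim T/(1+T\varepsilon^2)$. ∎

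## References

[1] L. Farina and S. Rinaldi, *Positive Linear Systems: Theory and Applications*. Wiley, 2000.

[2] L. Benvenuti and L. Farina, "A tutorial on the positive realization problem," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] B. D. O. Anderson, M. Deistler, L. Farina, and L. Benvenuti, "Nonnegative realization of a linear system with nonnegative impulse response," *IEEE Trans. Circuits Syst. I*, vol. 43, 1996.

[4] W. Czaja, P. Jaming, and M. Matolcsi, "An efficient algorithm for positive realizations," *Syst. Control Lett.*, vol. 57, 2008.

[5] H. Taghavian and J. Sjölund, "Minimal positive Markov realizations," preprint, 2025.

[6] Z. Liu, "The complexity of minimal positive realization," arXiv:2610.27962, 2026.

[7] S. Asmussen, O. Nerman, and M. Olsson, "Fitting phase-type distributions via the EM algorithm," *Scand. J. Statist.*, vol. 23, 1996.

[8] A. Thümmler, P. Buchholz, and M. Telek, "A novel approach for phase-type fitting with the EM algorithm," *IEEE Trans. Dependable Secure Comput.*, vol. 3, 2006.

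[9] Ş. Mocanu and C. Commault, "Sparse representations of phase-type distributions," *Stochastic Models*, vol. 15, 1999.

[10] Q.-M. He and H. Zhang, "A note on unicyclic representations of phase type distributions," *Stochastic Models*, vol. 21, 2005.

[11] M. Chrobak, "Finite automata and unary languages," *Theoret. Comput. Sci.*, vol. 47, 1986.

[12] M. P. Bianchi and G. Pighizzini, "Normal forms for unary probabilistic automata," *RAIRO Theor. Inform. Appl.*, vol. 46, 2012.

[13] C. Grussler, J. Umenberger, and I. R. Manchester, "Identification of externally positive systems," in *Proc. IEEE Conf. Decision and Control*, 2017.

[14] M. Zheng and Y. Ohta, "Bayesian positive system identification: Truncated Gaussian prior and hyperparameter estimation," *Syst. Control Lett.*, vol. 148, 2021.

[15] M. Khosravi and R. S. Smith, "Regularized identification with internal positivity side-information," arXiv:2111.00407, 2021.

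[16] B. Wahlberg, "System identification using Laguerre models," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[17] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, 1946.

[18] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrsch. Verw. Gebiete*, vol. 43, 1978.

[19] K. B. Athreya and P. Ney, "A new approach to the limit theory of recurrent Markov chains," *Trans. Amer. Math. Soc.*, vol. 245, 1978.

[20] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Syst. Control Lett.*, vol. 9, 1987.

[21] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "Polynomial solvability of convex quadratic programming," *Dokl. Akad. Nauk SSSR*, vol. 248, 1979.

[22] I. J. Schoenberg, "Contributions to the problem of approximation of equidistant data by analytic functions," *Quart. Appl. Math.*, vol. 4, 1946.

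[23] H. L. Montgomery and R. C. Vaughan, "The large sieve," *Mathematika*, vol. 20, 1973.
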